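\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{remark}
\newtheorem{exx}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\En{\mathcal{E}}
\def\Pot{\mathcal{P}}

\begin{document}

\title{Random sampling of integrable stationary processes:\\
an exact criterion for the ergodic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the integer-valued random walks along which the pointwise ergodic theorem holds in $L^1$. No sign, moment or regularity assumption is made on the sampling law. If an explicit integral test is satisfied, almost every path of the walk yields the strong law of large numbers for all integrable stationary processes simultaneously. Otherwise almost every path is strongly sweeping out. The test is satisfied by every walk with a finite non-zero mean, by some walks with infinite mean, and by some centred walks. If the sampling law has a moment of some positive order, we also prove that logarithmic means converge for all integrable processes, whether or not the test is satisfied.
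\end{abstract}

{\bf Keywords:} Heavy tails, Long memory, Maximal inequality, Pointwise ergodic theorem, Random sampling, Universally representative sequence

{\bf Mathematics Subject Classification:} 37A30 60G10 60G50 42B25

\section{Introduction}

This paper asks when one realised sequence of random observation times can be trusted for every stationary process.

Let $\mathbf X=(X_n)_{n\in\Z}$ be a strictly stationary process. Let $T_n=\Delta_1+\dots+\Delta_n$ be a random walk on $\Z$, whose steps have law $S$ and characteristic function $\hat S$. Steps of both signs are allowed. We assume throughout that the support of $S$ generates $\Z$; unless $S=\delta_0$, this only fixes the unit of time. The sampled process is
$$
Y_n=X_{T_n},\qquad n\ge1 .
$$

Philippe and Viano \cite{PV} studied the covariance $\sigma_Y(h)=\E\sigma_X(T_h)$ for positive steps. When $S(j)\sim cj^{-\gamma}$, they found that the memory parameter of a FARIMA process is kept if $\gamma\ge2$, and that memory is reduced or destroyed if $\gamma<2$. Limit theorems for the partial sums are given in \cite{OP}. These results involve an average over the sampling times, whereas an observer has a single sequence of times at hand.

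For a process fixed in advance and independent of the walk, the sample mean of $\mathbf Y$ converges almost surely by Birkhoff's theorem. But the exceptional set of paths depends on $\mathbf X$. Following Lacey, Petersen, Rudolph and Wierdl \cite{LPRW}, we call a fixed path $(T_n)$ \emph{universally representative for $L^p$} if, for every stationary process with $X_0\in L^p$,
\begin{equation}\label{erg}
\frac1n\sum_{k=1}^nX_{T_k}\longrightarrow \E(X_0\mid\mathcal I)\quad\text{a.s.},
\end{equation}
where $\mathcal I$ is the invariant $\sigma$-field of $\mathbf X$. They proved that a walk with finite variance is almost surely universally representative for $L^p$, $p>1$, if and only if it is not centred. They also treated integrable steps with non-zero mean for bounded processes. See \cite{CC} for a recent account and \cite{LLPVW} for mean convergence. These results leave aside heavy tails. They also leave aside the case $p=1$, which is the one needed for the empirical covariances of a second order process.

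The case $p=1$ differs in nature from $p>1$. The squares are good for every $p>1$ \cite{Bou} and bad for $p=1$ \cite{BM}. Positive results for sparse sequences were obtained in \cite{UZ} and, for independently selected integers, in \cite{LV1}; see also the recent work \cite{BCK}. The method of \cite{UZ,LV1} goes back to Christ \cite{Chr}. It requires the autocorrelation of the sample to be a point mass plus a regular remainder. This fails for a heavy-tailed walk, whose points cluster on all scales. For singular averages, the general method of \cite{STW} reaches $L\log\log L$ but not $L^1$.

We settle the question for all integer-valued walks and all $p\ge1$. Put
$$
\bar F(x)=\P(|T_1|>x),\qquad m(x)=\E\big[\max(-x,\min(T_1,x))\big],\qquad
\eps(x)=\frac{x\bar F(x)}{|m(x)|}.
$$
The criterion is
\begin{equation}\label{C}\tag{C}
m(x)\ne0\text{ for large }x,\quad\text{and}\quad\int^\infty\eps(x)^r\,\frac{dx}x<\infty\ \text{ for some }r\ge1 .
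\end{equation}
Under \eqref{C}, almost every path is universally representative for $L^1$. If \eqref{C} fails, then along almost every path \eqref{erg} fails for some process with values in $\{0,1\}$. Integrals of this type are known from strong laws for trimmed sums \cite{KM,AN}; those laws are not used here.

Section~\ref{Gen} assumes only that $S$ has a moment of some positive order, and proves the $L^1$ theorem for logarithmic means. Section~\ref{Princ} contains the main result, Theorem~\ref{main}. Its proof adds to the Calder\'on--Zygmund decomposition a second one, based on the potential theory of the walk. A piece of small energy is handled in $\ell^2$. A piece of large potential is shown to concentrate on a small set after convolution with the path (Proposition~\ref{high}). This must hold for all pieces at once, including those chosen after seeing the path. Section~\ref{App} treats empirical covariances and gives examples. The estimates on the walk are proved in the Appendix.

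\section{Some averages preserved by random sampling}\label{Gen}

A \emph{dyadic number} is one of $1,2,4,\dots$. A \emph{dyadic interval} is a set $\{j\ell,\dots,(j+1)\ell-1\}$ with $\ell$ dyadic. We write $|A|$ for cardinality, $f(A)=\sum_{y\in A}f(y)$, and $3I$ for the union of an interval $I$ and its two neighbours of the same length.

\subsection{Convergence on a dense class}

\begin{Lem}\label{weyl}
Assume that $\E|T_1|^\alpha<\infty$ for some $\alpha>0$. Almost surely, $\max_{k\le n}|T_k|$ grows at most polynomially and
\begin{equation}\label{weyl1}
\sup_{|\lambda|\le\pi}\Big|\frac\lambda n\sum_{k=1}^ne^{i\lambda T_k}\Big|=O(n^{-1/6}).
\end{equation}
Moreover, almost every path has the following property. Let $\mathbf W$ be any bounded stationary process, let $h\ge1$, $j\in\Z$, and put $\theta_k=\1\{T_{k+h}-T_k=j\}-S^{*h}(j)$. Then
\begin{equation}\label{weyl2}
\frac1n\sum_{k=1}^n(W_{T_k+1}-W_{T_k})\to0\quad\text{and}\quad\frac1n\sum_{k=1}^n\theta_kW_{T_k}\to0\qquad\text{a.s.}
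\end{equation}
\end{Lem}

\begin{proof}
Polynomial growth follows from the Borel--Cantelli lemma. Up to a bounded term, $(1-\hat S(\lambda))\sum_{k\le n}e^{i\lambda T_k}$ is a martingale with bounded increments. The sum $\sum_{k\le n}\theta_ke^{i\lambda T_k}$ splits into $h$ such martingales. Also $|1-\hat S(\lambda)|\ge c\lambda^2$ on $[-\pi,\pi]$. Azuma's inequality, applied on a grid of polynomial size, shows that almost surely
$$
\sup_\lambda\lambda^2\Big|\sum_{k\le n}e^{i\lambda T_k}\Big|+\sup_\lambda\Big|\sum_{k\le n}\theta_ke^{i\lambda T_k}\Big|=O(n^{2/3}).
$$
This gives \eqref{weyl1}. For such a path, the averages in \eqref{weyl2} have $L^2$ norm $O(n^{-1/6})$ by the spectral representation. They therefore tend to zero a.s.\ along the fourth powers, and then along all integers since their terms are bounded.
\end{proof}

Positive measures $(\mu_n)$ on $\Z$ are of \emph{weak type $(1,1)$} if
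$$
|\{\sup_n\mu_n*f>1\}|\le C\|f\|_1\quad\text{for all finitely supported }f\ge0 .
$$
Invariant functions and coboundaries of bounded functions span a dense subspace of $L^1$. By Calder\'on's transference principle \cite{Cal} and the Banach principle, a weak type inequality extends the convergence given by \eqref{weyl2} to all integrable processes.

The \emph{Calder\'on--Zygmund intervals} of $f$ are the maximal dyadic intervals $Q$ with $f(Q)>|Q|$. They are disjoint, they satisfy $f(Q)\le2|Q|$ and $\sum|Q|\le\|f\|_1$, and $f\le1$ outside their union.

\subsection{Preservation of logarithmic means}

\begin{Prop}\label{log}
Assume that $\E|T_1|^\alpha<\infty$ for some $\alpha>0$. For almost every path, every integrable stationary process satisfies
$$
\frac1{\log n}\sum_{k=1}^n\frac{X_{T_k}}k\longrightarrow\E(X_0\mid\mathcal I)\quad\text{a.s.}
$$
\end{Prop}

\begin{proof}
We use widely separated scales, in the spirit of \cite{LV2}. Constants may depend on the path. Put $n_i=2^{2^i}$ and $\Lambda_i=2^{-i}\sum_{n_i<k\le n_{i+1}}k^{-1}\delta_{T_k}$. It suffices to show that $(\Lambda_i)$ is of weak type $(1,1)$. The measure $\Lambda_i$ has mass at most one and is carried by $[-n_i^a,n_i^a]$ for some $a$. By \eqref{weyl1} and partial summation, $|\lambda\hat\Lambda_i(\lambda)|\le Cn_i^{-1/6}$.

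Write $f=f_0+\sum_Q\psi_Q$, where $0\le f_0\le2$ and $\psi_Q=(f-f(Q)/|Q|)\1_Q$. We distinguish three kinds of pairs $(i,Q)$.

If $n_i^a\le|Q|$, then $\Lambda_i*\psi_Q$ is carried by $3Q$.

For a given $Q$, boundedly many $i$ satisfy $|Q|^{1/a}<n_i<|Q|^{12}$. These terms have total $\ell^1$ norm at most $C\|f\|_1$.

Finally, $\psi_Q$ is the first difference of a function carried by $Q$ and bounded by $4|Q|$. Hence
$$
\sum_i\Big\|\Lambda_i*\sum_{|Q|^{12}\le n_i}\psi_Q\Big\|_2^2\le C\sum_in_i^{-1/3}\sum_{|Q|^{12}\le n_i}|Q|^3\le C\|f\|_1 .
$$
Chebyshev's inequality concludes the proof.
\end{proof}

\section{The ergodic theorem along a random walk}\label{Princ}

\begin{Theo}\label{main}
Let $S$ be any law on $\Z$ whose support generates $\Z$.
\begin{enumerate}[(i)]
\item If \eqref{C} holds, then for almost every path the measures $\mu_n=\frac1n\sum_{k\le n}\delta_{T_k}$ are of weak type $(1,1)$, and the path is universally representative for $L^1$.
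\item If \eqref{C} fails, almost every path is strongly sweeping out. That is, for every ergodic automorphism $\tau$ of a non-atomic standard probability space, there are sets $E$ of arbitrarily small measure such that almost everywhere
$$
\limsup_n\frac1n\sum_{k=1}^n\1_E\circ\tau^{T_k}=1,\qquad\liminf_n\frac1n\sum_{k=1}^n\1_E\circ\tau^{T_k}=0 .
$$
\end{enumerate}
\end{Theo}

Put $V(x)=\E\min(1,T_1^2/x^2)$. Then $\bar F\le V$, and $V(x/K)\le K^2V(x)$ for $K\ge1$. Truncation and Kolmogorov's inequality give
\begin{equation}\label{dev}
\P\Big(\max_{h\le t}|T_h-hm(x)|>\theta x\Big)\le2\theta^{-2}\,tV(x),\qquad0<\theta\le1 .
\end{equation}

\subsection{The walk under condition (C)}\label{walk}

In Sections \ref{walk} to \ref{pres} and in the Appendix we assume \eqref{C}. Changing $T$ into $-T$ if necessary, we take $m(x)>0$ for large $x$. The letter $\eta$ denotes a positive exponent which can be taken arbitrarily small. Constants $c,C$ depend only on $S$ and $\eta$. The letters $b,\ell,H,K,M$ denote dyadic numbers.

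We show in Appendix~\ref{A1} that $\eps(x)\to0$. Fix $x_0\ge1$ such that $m>0$ and $\eps\le1/2$ on $[x_0,\infty)$, and redefine $m(x)=m(x_0)$ for $0\le x\le x_0$. Put
$$
U(x)=x/m(x),\qquad\eps_2(x)=U(x)V(x).
$$

\begin{Lem}\label{basic}
The function $U$ is an increasing bijection of $(0,\infty)$. We have $\eps_2(x)\to0$ and $\sum_b\eps_2(b)^r<\infty$. For $x,y>0$, $t\ge1$ and $0<|\lambda|\le\pi$,
\begin{gather}
m(y)\le C\max(x/y,y/x)^\eta\,m(x),\label{potter}\\
\P\big(\max_{h\le t}|T_h|>x\big)\le Ct/U(x),\label{exit}\\
|1-\hat S(\lambda)|\ge c/U(1/|\lambda|).\label{char}
\end{gather}
\end{Lem}
\begin{proof}See Appendix~\ref{A1}.\end{proof}

We use \eqref{potter} without further mention. Let $n(b)$ be the least dyadic number not smaller than $U(b)$. It is roughly the time needed to travel a distance $b$, and it grows geometrically along dyadic $b$. When $b$ is understood we write $n=n(b)$.

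The truncated Green function is, for dyadic $t$,
$$
g_t(z)=\1\{z=0\}+g_t^+(z)+g_t^+(-z),\qquad g_t^+(z)=\sum_{h=1}^t\Big(1-\frac ht\Big)\P(T_h=z).
$$
It increases with $t$. We compare it with the monotone kernel
$$
G_b(z)=\frac1{m(b)}+\sum_{\ell:\,|z|\le\ell\le b}\kappa(\ell),\qquad
\kappa(\ell)=\int_{\frac\pi{2\ell}<|\lambda|\le\frac\pi\ell}\frac{1-|\hat S(\lambda)|^2}{|1-\hat S(\lambda)|^2}\,d\lambda .
$$
The integrand is the Poisson kernel used in \cite{PV}, taken at frequency zero.

\begin{Lem}\label{green}
There is a constant $z_0$ such that the following hold for all $b$.
\begin{enumerate}[(i)]
\item $0\le\kappa(\ell)\le C\eps_2(\ell)/m(\ell)$. For $|z|\le b$,
$$
\frac c{m(|z|)}\le G_b(z)\le\frac C{m(b)}\Big(\frac b{1+|z|}\Big)^\eta .
$$
\item $g_n(z)\le CG_b(z)$ for $|z|\le b$. If $z=0$ or $z_0\le|z|\le b$, then $g_{n(4b)}(z)\ge cG_b(z)$.
\item If $K\le n$ and $|z|\ge b/\sqrt K$, then $g_{n/K}(z)\le CK^{-1/10}/m(b)$.
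\end{enumerate}
\end{Lem}
\begin{proof}See Appendix~\ref{A2}.\end{proof}

The next lemma controls the correlations of orders two and three of one path. Put
$$
\nu=\sum_{k=1}^n\delta_{T_k},\qquad N(z)=\sum_x\nu(x)\nu(x+z).
$$

\begin{Lem}\label{corr}
There is a constant $C_0$ with the following property. If $H^2\le b$, then outside an event whose probability is at most $C_qH^{-q}$ for every $q$:
\begin{enumerate}[(i)]
\item $N(z)\ge ng_{n/H}(z)-C_0H^{-1/8}n/m(b)$ for $|z|\le b$;
\item for $H\le K\le\sqrt b$, the oscillation of $N-ng_{n/K}$ on any subinterval of $[-b,b]$ of length $b/K^2$ is at most $C_0K^{-1/8}n/m(b)$;
\item with $\Gamma=g_n+H^{1/100}/m(b)$, every $\phi\ge0$ carried by an interval of length $b$ satisfies
$$
\sum_x(\nu*\phi)(x)^3\le C_0\,n\sum_y\phi(y)\,(\Gamma*\phi)(y)^2 .
$$
\end{enumerate}
\end{Lem}
\begin{proof}See Appendix~\ref{A3}.\end{proof}

An \emph{$(\ell,M)$-block} is a set of indices $J=\{jt+1,\dots,(j+1)t\}$ with $t=n(M^2\ell)$. It is \emph{good} if $(T_k)_{k\in J}$ has diameter at most $M^3\ell$ and satisfies (i) and (iii) of Lemma~\ref{corr} with $b=M^2\ell$ and $H=M$. Otherwise it is \emph{bad}. By Lemma~\ref{corr} and \eqref{exit}, the $(\ell,M)$-blocks are bad independently, each with probability at most $CM^{-1/2}$.

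For large $b$, let $H(b)$ be the largest dyadic number not exceeding $\eps_2(b)^{-1/10}$. Then $\sum_bH(b)^{-10r}<\infty$. Since $V(b)\ge c/b^2$, we have $H(b)^2\le\min(b,n)$ for large $b$.

\begin{Lem}\label{path}
Almost surely, for all large $b$, with $H=H(b)$ and $R_b=\{T_1,\dots,T_{n(b)}\}$:
\begin{enumerate}[(i)]
\item $|R_b+I|\le Cn\,m(\ell)$ for every interval $I$ of length $\ell\le b$;
\item $\mu_n(I)\le C/H^2$ for every interval $I$ of length $b/H^2$;
\item the conclusions of Lemma~\ref{corr} hold;
\item whenever $\ell\le b/(HM^6)$, the proportion of bad $(\ell,M)$-blocks in $\{1,\dots,n\}$ is at most $CM^{-1/2}$.
\end{enumerate}
\end{Lem}
\begin{proof}See Appendix~\ref{A4}.\end{proof}

We now fix a path for which Lemma~\ref{path} holds for all $b\ge b_0$. The rest of the proof of the maximal inequality is deterministic.

\subsection{Decomposition according to the potential}

For $\phi\ge0$ on a dyadic interval $Q$, define its potential and its energy by
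$$
\Pot_\phi(y)=\sum_{I:\,y\in I\subset Q}\kappa(|I|)\phi(I),\qquad
\En_Q(\phi)=\sum_{I\subset Q}\kappa(|I|)\phi(I)^2,
$$
where $I$ runs over dyadic intervals. These are the usual notions of potential theory on a tree (see \cite{Lyo}). They do not depend on $b$.

\begin{Lem}\label{split}
Every $f\ge0$ on $Q$ is a finite sum $\sum_vf_v$ of nonnegative functions, indexed by dyadic numbers, such that $\En_Q(f_v)\le4v\|f_v\|_1$ for all $v$, and $\Pot_{f_v}\ge v$ on the support of $f_v$ for $v\ge2$.
\end{Lem}

\begin{proof}
Call $A\subset Q$ a $v$-set if $\Pot_{f\1_A}\ge v$ on $A$. A union of $v$-sets is a $v$-set, and for large $v$ only the empty set is one. Let $v$ decrease to $2$. At each stage remove the largest $v$-set $A_v$ contained in what remains. Let $A_1$ be the final remainder, and put $f_v=f\1_{A_v}$.

The set $A_v$ contains no non-empty $2v$-set. Its points can thus be deleted one at a time, each having current potential less than $2v$. Deleting $y$ lowers the energy by at most $4vf(y)$.
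\end{proof}

\begin{Prop}\label{high}
Let $b\ge b_0$, $|Q|\le b$ and $v>n$. Let $h\ge0$ be carried by $Q$, with $\Pot_h\ge v$ on its support. Then
$$
\sum_x\min\big(1,\mu_n*h(x)\big)\le C(n/v)^{1/9}\|h\|_1 .
$$
\end{Prop}

\begin{proof}
Choose $M$ with $M^3\le v/n<8M^3$. We may assume that $M$ is large and $h\ne0$. Put $w=Mn$ and $Z=\nu*h$, so that $v\ge M^2w$. We shall spend the potential in $M$ rounds, going from coarse to fine scales. Each round shows that a proportion of the remaining mass of $Z$ lies in a small set.

\medskip\noindent
$\bullet$ \emph{The small set.} Call a dyadic interval $I\subset Q$ \emph{dense} if $h(I)>w\,m(|I|)$. Call it \emph{light} if $h(I)>0$ and it is contained in no dense interval. Let $E_1$ be the union of the sets $I+R_b$ over the maximal dense intervals. Let $E_2$ be the union of all intervals on which the mean of $Z$ is at least $c_1w/3$, where $c_1>0$ is a constant fixed below. By Lemma~\ref{path}(i) and the Hardy--Littlewood inequality, $|E_1\cup E_2|\le C\|h\|_1/M$.

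Give the pair $(y,k)\in Q\times\{1,\dots,n\}$ the probability $\rho(y,k)=h(y)/(n\|h\|_1)$, and let
$$
\Omega=\{(y,k):h(y)>0,\ y+T_k\notin E_1\cup E_2\}.
$$
The sum to be bounded is at most $|E_1\cup E_2|+\rho(\Omega)\|h\|_1$. It remains to prove that $\rho(\Omega)\le CM^{-1/3}$. Note that $\{y\}$ is light whenever $(y,k)\in\Omega$.

\medskip\noindent
$\bullet$ \emph{The generations.} Let $I$ be light, of length $\ell$. For dyadic $I'\subset I$ put
$$
p(I')=\frac{h(I)}{m(\ell)}+\sum_{I'\subset I''\subset I}\kappa(|I''|)h(I'').
$$
By Lemma~\ref{green}(i),
\begin{equation}\label{plow}
p(I')\ge h(I')G_\ell(|I'|)\ge c\,h(I')/m(|I'|).
\end{equation}
The \emph{stopping intervals} of $I$ are the maximal $I'\subset I$ with $p(I')\ge w$. They satisfy $p(I')\le Cw$. If $I'=I$ this holds because $I$ is not dense. Otherwise \eqref{plow}, applied to the parent of $I'$, bounds the last term $\kappa(|I'|)h(I')$ by $Cw$.

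Generation $0$ consists of the light intervals of length $\min(|Q|,b/(HM^6))$, where $H=H(b)$. Generation $i+1$ is obtained by taking, inside each stopping interval $I'$ of each interval of generation $i$, the light intervals of length $|I'|/M^3$. A length smaller than one produces no interval.

A non-dense interval of length $\ell$ contributes at most $C\eps_2(\ell)w\le Cw$ to $\Pot_h$. For $b/H\le\ell\le b$ we have $\eps_2(\ell)\le H^2\eps_2(b)\le H^{-8}$, so these lengths together contribute at most $Cw$. Hence the strict ancestors of an interval of generation $i$ contribute at most $C(i+1)w\log M$. For $i\le M+1$ this is much smaller than $v$. Since $\Pot_h\ge v$ on the support of $h$, we obtain for $i\le M$:
\begin{itemize}
\item[--] the stopping intervals of an interval $I$ of generation $i$ cover the support of $h$ in $I$;
\item[--] every light singleton is contained in an interval of generation $i$.
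\end{itemize}

A \emph{cell} of generation $i$ is a product $I\times J$, where $I$ is of generation $i$ and $J\subset\{1,\dots,n\}$ is an $(|I|,M)$-block. It is good if $J$ is good. Cells of one generation are disjoint, and each cell of generation $i+1$ lies in a cell of generation $i$. By Lemma~\ref{path}(iv), the bad cells of a given generation have total probability at most $CM^{-1/2}$.

\medskip\noindent
$\bullet$ \emph{One round.} Let $I\times J$ be a good cell of generation $i<M$. Put $\ell=|I|$, $t=|J|$ and $\nu_J=\sum_{k\in J}\delta_{T_k}$. Let $\bar h$ be obtained from $h\1_I$ by averaging on each stopping interval, and let $\bar Z=\nu_J*\bar h$. For $y\in I$ put
$$
\bar p(y)=\frac{h(I)}{m(\ell)}+\sum_{y\in I''\subset I}\kappa(|I''|)\bar h(I'').
$$
If $y$ lies in the stopping interval $I'$, then
$$
0\le\bar p(y)-p(I')\le C\frac{h(I')}{|I'|}\sum_{\ell'<|I'|}U(\ell')\le C\frac{h(I')}{m(|I'|)} .
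$$
So $w\le\bar p\le Cw$ on the support of $\bar h$. Also, for $\phi\ge0$ on $I$, the quadratic form $\langle\phi,G_\ell*\phi\rangle$ lies between one and three times $\phi(I)^2/m(\ell)+\En_I(\phi)$.

This has two consequences. First, $\langle\bar h,G_\ell*\bar h\rangle\ge\sum\bar h\bar p\ge w\,h(I)$. Second, the Cauchy--Schwarz inequality gives $\langle\phi\bar h,G_\ell*(\phi\bar h)\rangle\le3\sum\phi^2\bar h\bar p$. Thus the symmetric operator $\phi\mapsto G_\ell*(\phi\bar h)$, whose kernel is positive, has norm at most $Cw$ on $\ell^2(\bar h)$. Taking $\phi=1$ gives $\sum\bar h\,(G_\ell*\bar h)^2\le Cw^2h(I)$.

We now use that $J$ is good. Since $M$ is large, $t/M\ge n(4\ell)$, and $M^{-1/8}/m(M^2\ell)$ is negligible compared with $1/m(\ell)$. By Lemmas \ref{corr}(i) and \ref{green}(ii), the autocorrelation of $\nu_J$ is at least $ctG_\ell(z)$ for $z=0$ and for $z_0\le|z|\le\ell$. The lags $0<|z|<z_0$ contribute to $\langle\bar h,G_\ell*\bar h\rangle$ at most $2z_0$ times as much as the lag zero. Finally, the kernel $\Gamma$ of Lemma~\ref{corr}(iii) is at most $CM^{1/50}G_\ell$ on $[-\ell,\ell]$, by Lemma~\ref{green}. Therefore
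\begin{equation}\label{mom}
\sum_x\bar Z(x)^2\ge c\,w\,t\,h(I),\qquad\sum_x\bar Z(x)^3\le CM^{1/25}w^2\,t\,h(I).
\end{equation}

For $k\in J$ and $y$ in a stopping interval $I'$, let $\xi(y,k)$ be the mean over $I'+T_k$ of $\nu_J*\bar h'$, where $\bar h'$ is the restriction of $\bar h$ to the stopping intervals of length at most $|I'|$. Consider $\xi$ as a random variable under $\rho$ conditioned on $I\times J$. By symmetry of the scalar product, and by Jensen's inequality,
$$
\E\xi\ge\frac{\sum\bar Z^2}{2t\,h(I)},\qquad\E\xi^2\le\frac{\sum\bar Z^3}{t\,h(I)} .
$$
By \eqref{mom} and the Paley--Zygmund inequality, there is a constant $c_1>0$ such that $\xi\ge c_1w$ with conditional probability at least $cM^{-1/25}$. Call such pairs $(y,k)$ \emph{captured}.

Let $(y,k)$ be captured, with $y\in I'$. Undoing the averaging moves the mass of $\bar h'$ by less than $|I'|$. So $Z(3I'+T_k)\ge c_1w|I'|$, and $3I'+T_k\subset E_2$. Suppose that $(y,k)$ lies in a good cell $I''\times J'$ of generation $i+1$. The diameter of $(T_{k'})_{k'\in J'}$ is at most $M^3|I''|=|I'|$. Hence $y'+T_{k'}\in3I'+T_k$ for all $(y',k')\in I''\times J'$, and this cell does not meet $\Omega$.

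\medskip\noindent
$\bullet$ \emph{Conclusion.} Let $\Omega_i$ be the union of the cells of generation $i$ which meet $\Omega$. Then $\Omega\subset\Omega_M\subset\dots\subset\Omega_0$. A captured pair of a good cell of $\Omega_i$ lies either outside $\Omega_{i+1}$ or in a bad cell of generation $i+1$. Consequently
$$
cM^{-1/25}\big(\rho(\Omega_i)-CM^{-1/2}\big)\le\rho(\Omega_i)-\rho(\Omega_{i+1})+CM^{-1/2}.
$$
Summing over $i<M$ gives $\rho(\Omega)\le CM^{1/25}(M^{-1}+M^{-1/2})\le CM^{-1/3}$.
\end{proof}

\subsection{Preservation of the ergodic theorem when (C) holds}\label{pres}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Under \eqref{C} we have $\E|T_1|^{1/2}<\infty$, so Lemma~\ref{weyl} applies and only the weak type inequality has to be proved. As $n(2b)\le4n(b)$, it is enough to treat the measures $\mu_n$ with $n=n(b)$, $b\ge b_0$. We show that $\sup_b\mu_n*f\le C$ outside a set of at most $C\|f\|_1$ points.

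Let $Q$ run over the Calder\'on--Zygmund intervals of $f$, and write $f\1_Q=\sum_vf_{Q,v}$ as in Lemma~\ref{split}. For each $b$,
$$
f=f_0+\sum_{|Q|>b}f\1_Q+\sum_{|Q|\le b}\ \sum_{v>n}f_{Q,v}+\phi,\qquad\phi=\sum_{|Q|\le b}\ \sum_{v\le n}f_{Q,v},
$$
where $f_0\le1$.

If $|Q|>b$, then $\mu_n*(f\1_Q)$ is carried by $Q+R_{|Q|}$. This set does not depend on $b$, and has at most $C|Q|$ points by Lemma~\ref{path}(i).

By Proposition~\ref{high} and the subadditivity of $\min(1,\cdot)$, the number of points where the convolution of $\mu_n$ with the third term exceeds $1$ for some $b$ is at most
$$
C\sum_{Q,v}\ \sum_{b:\,n<v}(n/v)^{1/9}\|f_{Q,v}\|_1\le C\|f\|_1 .
$$

It remains to treat $\phi$. Cut each $Q$ into dyadic intervals of length $\min(|Q|,b/H^2)$, called atoms. Let $\bar\phi$ be the average of $\phi$ on atoms, and put $\psi=\phi-\bar\phi$ and $\chi=\phi+\bar\phi$. By Lemma~\ref{path}(i), a set $x-R_b$ meets at most $C$ dyadic intervals of length $b$. Each of them has $\phi$-mass at most $2b$. We have $\bar\phi\le2$ on the intervals $Q$ with $|Q|\le b/H^2$, and Lemma~\ref{path}(ii) applies to all other atoms. Hence $\mu_n*\bar\phi\le C$ everywhere.

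We claim that
\begin{equation}\label{L2}
\|\mu_n*\psi\|_2^2\le C\sum_{|Q|\le b}\Big(\frac{\En_Q(\phi)}n+\Big(\frac{|Q|}b\Big)^{1/20}f(Q)\Big).
\end{equation}
This will finish the proof. Indeed, Lemma~\ref{split} and the inequalities of Minkowski and Cauchy--Schwarz give $\En_Q(\phi)/n\le C\sum_{v\le n}(v/n)^{1/2}\|f_{Q,v}\|_1$. So the sum of \eqref{L2} over $b$ is at most $C\|f\|_1$, and Chebyshev's inequality applies.

Since $x-R_b$ meets boundedly many dyadic intervals of length $b$, it suffices to prove \eqref{L2} when $\phi$ is carried by one of them. Then
$$
n^2\|\mu_n*\psi\|_2^2\le2\sum_Q{\sum_{y'}}'\chi(y')\Big|\sum_{y\in Q}\psi(y)N(y-y')\Big|,
$$
where $\sum'$ runs over the points of the intervals $Q'$ with $|Q'|\le|Q|$.

Fix $Q$. Let $K$ be the largest dyadic number such that the atoms of $Q$ have length at most $b/K^2$. Then $H\le K\le\sqrt b$ and $K\ge\frac12\sqrt{b/|Q|}$. Let $L$ be the least dyadic number not smaller than $\max(|Q|,b/\sqrt K)$, so that $L/b\le C(|Q|/b)^{1/4}$. Write
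$$
N=(N-ng_{n/K})+ng_{n/K}\1\{|z|>L\}+ng_{n/K}\1\{|z|\le L\}.
$$
For the first term we use Lemma~\ref{corr}(ii) and the fact that $\psi$ has sum zero on atoms. For the second we use Lemma~\ref{green}(iii). As $\|\chi\|_1\le4b$ and $b/m(b)\le n$, these two terms contribute at most $Cn^2K^{-1/10}f(Q)$, which is admissible.

By Lemma~\ref{green}(ii), the third term is at most $Cn$ times
$$
G_b(\max(|z|,|Q|))\1\{|z|\le L\}+\sum_{|z|\le\ell<|Q|}\kappa(\ell).
$$
In $\sum'$, an interval of length $\ell\ge|Q|$ has $\chi$-mass at most $C\ell$. So the first of these two kernels contributes at most
$$
Cnf(Q)\sum_{|Q|\le\ell\le L}\ell\,G_b(\ell)\le Cn^2(L/b)^{1/2}f(Q).
$$
The second one, summed over $Q$, contributes at most
$$
Cn\sum_Q\sum_{I\subsetneq Q}\kappa(|I|)\chi(I)\chi(3I).
$$
Let $I'$ be one of the three dyadic intervals forming $3I$. If $I'$ lies strictly inside a Calder\'on--Zygmund interval, use $2\chi(I)\chi(I')\le\chi(I)^2+\chi(I')^2$. Otherwise $\chi(I')\le4|I|$. The last display is therefore at most
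$$
Cn\sum_Q\big(\En_Q(\chi)+U(|Q|)f(Q)\big).
$$
Finally, $\En_Q(\chi)\le4\En_Q(\phi)$ by Jensen's inequality, and $U(|Q|)\le Cn(|Q|/b)^{1/2}$. This proves \eqref{L2}.
\end{proof}

\subsection{Loss of the ergodic theorem when (C) fails}

The obstruction is the same as for moving averages \cite{BJR}. Here $m$ has its original meaning.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Fix an integer $q\ge2$. Given $k_0$, put $k_i=2^{qi}k_0$. We say that the path has a \emph{staircase} at $k_0$ if there are $\rho\ge2$ and real numbers $s_1,\dots,s_q$, pairwise more than $2\rho$ apart, such that
$$
|T_k-s_i|\le\rho\qquad\text{for }2k_{i-1}<k\le k_i,\quad1\le i\le q .
$$
This event depends only on the steps with index in $(k_0,k_q]$.

\medskip\noindent
$\bullet$ \emph{There are infinitely many staircases.} Let $\Pi(x)=V(x)+|m(x)|/x$, a variant of Pruitt's function \cite{Pru}. It is positive and continuous, and tends to zero. For $x\le y$ we have $|m(y)-m(x)|\le yV(x)$. Hence $\Pi(y)\le2\Pi(x)$, and $\Pi(\theta y)\le C_\theta\Pi(y)$ for $0<\theta<1$.

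For large $j$, let $a_j$ be the largest solution of $2^j\Pi(a_j)=1$. Put $p_j=2^j\bar F(a_j)$ and $e_j=2^jV(a_j)$. Then
\begin{equation}\label{ratio}
\bar F/\Pi\le4p_j\quad\text{and}\quad V/\Pi\le4e_j\qquad\text{on }[a_j,a_{j+1}].
\end{equation}
Suppose that $e_j\to0$ and $\sum p_j^r<\infty$ for some $r$. Then $|m(x)|\sim x\Pi(x)$, and $\eps\le5p_j$ on $[a_j,a_{j+1}]$ for large $j$. So $|m|$ is slowly varying, $a_{j+1}/a_j\to2$, and \eqref{C} holds. As \eqref{C} fails, one of the two cases below occurs. Let $\mathcal A_j$ be the event of a staircase with $k_q=2^{j-10}$.

\emph{First case: $\sum p_j^r=\infty$ for all $r$.} By symmetry we may assume that $\sum_j(2^j\P(T_1>a_j))^q=\infty$. Choose one index in each range $(k_{i-1},2k_{i-1}]$. Require that these $q$ steps exceed $a_j$, and that the partial sums of the other steps in $(k_0,k_q]$ stay in $[-a_j/8,a_j/8]$. The last requirement has probability at least $1/2$ by \eqref{dev}. Different choices of indices give disjoint events, and each produces a staircase with $\rho=a_j/8$. Hence $\P(\mathcal A_j)\ge c_q(2^j\P(T_1>a_j))^q$.

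\emph{Second case: $p_j\to0$ and $\limsup e_j>0$.} By \eqref{ratio}, $2^j\bar F(\theta a_j)\to0$ for every $\theta>0$. By the functional central limit theorem, along a subsequence $T_{\lfloor2^jt\rfloor}/a_j$ converges to a non-degenerate Brownian motion with drift. Such a process has positive probability of staying uniformly close to any given continuous function on $[0,1]$ vanishing at $0$. Hence $\limsup\P(\mathcal A_j)>0$.

In both cases $\sum\P(\mathcal A_j)=\infty$. The $\mathcal A_j$ are independent along each residue class modulo $q^2$. So almost surely, for every $q$, infinitely many of them occur. Fix such a path.

\medskip\noindent
$\bullet$ \emph{Sweeping out.} Given a staircase, put
$$
A=\{x\in\Z:|x|\le2\rho\},\qquad D=\bigcup_i\{x\in\Z:|x+s_i|\le\rho\}.
$$
Then $|D|\ge q|A|/3$. For $x\in D$, one of the averages $k_i^{-1}\sum_{k\le k_i}\1_A(x+T_k)$ is at least $1-2^{1-q}$.

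Let $P$ be the measure preserved by $\tau$. By Rokhlin's lemma there is a set $B$ of positive measure whose images $\tau^xB$, $x\in A\cup D$, are disjoint. Put $A'=\bigcup_{x\in A}\tau^xB$ and $D'=\bigcup_{x\in D}\tau^xB$. We use Sawyer's argument \cite{Saw}. By ergodicity, any set has at least a proportion $P(D')/2$ covered by some translate of $D'$. So $\lceil\sqrt q/P(D')\rceil$ suitable translates of $D'$ cover all but $e^{-\sqrt q/2}$ of the space. The same translates of $A'$ have total measure at most $6/\sqrt q$.

Let $\delta>0$. Since $q$ is arbitrary, we can choose inductively sets $E_i$ and integers $1=N_0<N_1<\cdots$ such that $P(E_i)\le\delta2^{-i}/N_{i-1}$ and, outside a set of measure $2^{-i}$,
$$
\max_{i\le n\le N_i}\frac1n\sum_{k\le n}\1_{E_i}\circ\tau^{T_k}\ge1-2^{-i}.
$$
Let $E$ be the set of points which belong to a last $E_i$, with $i$ even. Then $P(E)\le\delta$. For almost every $\omega$ and all large $i$, none of the points $\tau^{T_k}\omega$, $k\le N_i$, lies in $\bigcup_{i'>i}E_{i'}$. Those which lie in $E_i$ are then in $E$ if $i$ is even, and outside $E$ if $i$ is odd. This gives the upper limit $1$ and the lower limit $0$.
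\end{proof}

\section{Empirical covariances and examples}\label{App}

The covariance studied in \cite{PV} is an average over the sampling times. Under \eqref{C} it is seen along one path, for all processes at once.

\begin{Prop}\label{cov}
Assume \eqref{C}. For almost every path, every centred ergodic stationary process with finite variance satisfies, for all $h\ge0$,
$$
\frac1n\sum_{k=1}^nY_kY_{k+h}\longrightarrow\sigma_Y(h)=\sum_jS^{*h}(j)\sigma_X(j)\quad\text{a.s.}
$$
If $S$ is only assumed to have a moment of some positive order, the same holds for logarithmic means.
\end{Prop}

\begin{proof}
The case $h=0$ is Theorem~\ref{main}. For $h\ge1$, the terms with $T_{k+h}-T_k=j$ sum to $\sum_k(S^{*h}(j)+\theta_k)W_{T_k}$, where $W_i=X_iX_{i+j}$ is integrable. Theorem~\ref{main} extends the second limit in \eqref{weyl2} to integrable $\mathbf W$ by truncation. So these terms contribute $S^{*h}(j)\sigma_X(j)$ in the limit.

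Since $2|Y_kY_{k+h}|\le Y_k^2+Y_{k+h}^2$, the terms with $|j|>A$ contribute in the limit at most $B\,\P(|T_h|>A)+\E[X_0^2\1\{X_0^2>B\}]$, for any $B$. Let $A$, then $B$, tend to infinity. For logarithmic means use Proposition~\ref{log} in place of Theorem~\ref{main}.
\end{proof}

\begin{exx}
Take positive steps with $S(j)\sim cj^{-\gamma}$, $\gamma>1$. Then \eqref{C} holds if and only if $\gamma\ge2$. This is the range in which \cite{PV} found the memory parameter unchanged. For $\gamma<2$ we have $\eps(x)\to2-\gamma$. Ordinary means then fail, while logarithmic means remain valid. The binary process $(\1_E\circ\tau^n)$ of Theorem~\ref{main}(ii) necessarily has long memory. Indeed a summable covariance would give the sample mean a variance $O(1/n)$, hence almost sure convergence.
\end{exx}

\begin{exx}
The boundary lies inside the class of tails of index one. For positive steps with $\bar F(x)\sim x^{-1}\exp((\log x)^a)$, $0<a<1$, we have $\eps(x)\sim a(\log x)^{a-1}$. So \eqref{C} holds, although the sampling times have density zero. For $\bar F(x)\sim x^{-1}\exp(\log x/\log\log x)$ we have $\eps(x)\sim1/\log\log x$, and \eqref{C} fails.
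\end{exx}

\begin{exx}
Every law with a finite non-zero mean satisfies \eqref{C} with $r=1$. A centred law with finite variance does not, since $m(x)=o(1/x)$ cannot be slowly varying. However, take a centred law with $T_1\le1$ and $\bar F(x)\sim c/(x\log^2x)$. Then $m(x)\sim c/\log x$ and $\eps(x)\sim1/\log x$. This recurrent walk is almost surely universally representative for $L^1$.
\end{exx}

\section{Appendix}

\subsection{Proof of Lemma~\ref{basic}}\label{A1}

We have $|m'|\le\bar F$ almost everywhere. For large $x$ with $\eps(x)>0$, and $x/2\le y\le x$,
$$
m(y)\le m(x)+x\bar F(y)\le x\bar F(y)\big(1+1/\eps(x)\big).
$$
So $\eps(y)\ge\frac14\min(1,\eps(x))$, and \eqref{C} forces $\eps(x)\to0$. The inequality $|xm'(x)|\le\eps(x)m(x)$ now gives \eqref{potter}, and also $xU'(x)/U(x)\in[1/2,3/2]$.

With $\eps$ computed from the modified $m$,
$$
\eps_2(x)=\frac2{xm(x)}\int_0^x\eps(y)m(y)\,dy\le C\int_0^x\eps(y)\Big(\frac yx\Big)^{1/2}\frac{dy}y .
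$$
Hence $\eps_2\to0$, and $\sum_b\eps_2(b)^r\le C\int_0^\infty\eps(y)^r\,dy/y<\infty$ by Jensen's inequality.

Inequality \eqref{exit} is trivial unless $x\ge x_0$ and $t\le U(x)/2$. In that case it follows from \eqref{dev} with $\theta=1/2$.

For small $\lambda>0$ we have $|\mathrm{Im}\,\hat S(\lambda)-\lambda m(1/\lambda)|\le2V(1/\lambda)$. This gives \eqref{char} near zero. Elsewhere $\hat S$ is continuous and different from $1$. \qed

\subsection{Proof of Lemma~\ref{green}}\label{A2}

For transient walks, sharper asymptotics of the untruncated Green function are due to Uchiyama \cite{Uch}. We need truncated versions, including in the recurrent case.

The bound on $\kappa$ follows from \eqref{char} and $1-|\hat S(\lambda)|^2\le2\,\mathrm{Re}(1-\hat S(\lambda))\le4V(1/|\lambda|)$. It implies the upper bound on $G_b$.

For dyadic $t\ge2$, define $\beta_t$ by $U(\beta_t)=t$, and put
$$
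\gamma_t(z)=g_t^+(z)-g_{t/2}^+(z)=\sum_{h=1}^t\min\Big(\frac ht,1-\frac ht\Big)\P(T_h=z).
$$
Its Fourier transform is $t^{-1}\hat S\,(\sum_{0\le j<t/2}\hat S^j)^2$. By \eqref{char},
\begin{equation}\label{hatg}
|\hat\gamma_t(\lambda)|\le Ct(1+\beta_t|\lambda|)^{-7/4}.
\end{equation}
Fourier inversion gives
\begin{equation}\label{holder}
0\le\gamma_t\le\frac C{m(\beta_t)},\qquad|\gamma_t(z)-\gamma_t(z')|\le\frac C{m(\beta_t)}\Big(\frac{|z-z'|}{\beta_t}\Big)^{1/2}.
\end{equation}
Let $|z|\ge\beta_t$ and $\theta=m(\beta_t)\gamma_t(z)$. By \eqref{holder}, the mass of $\gamma_t$ on $\{z':|z'|\ge|z|\}$ is at least $c\theta^3t$. By \eqref{exit} it is at most $Ct(\beta_t/|z|)^{3/4}$. Thus, for all $z$,
\begin{equation}\label{tail}
\gamma_t(z)\le\frac C{m(\beta_t)}\Big(1+\frac{|z|}{\beta_t}\Big)^{-1/4}.
\end{equation}
Summing over $t\le n/K$ proves (iii).

By \eqref{dev}, $T_h/\beta_t-h/t\to0$ in probability as $t\to\infty$, uniformly in $h\le t$. So the measures $t^{-1}\sum_z\gamma_t(z)\delta_{z/\beta_t}$ converge weakly to $\min(x,1-x)\,dx$ on $[0,1]$. By the equicontinuity in \eqref{holder}, $m(\beta_t)\gamma_t(z)\ge1/5$ for $z/\beta_t\in[1/4,3/4]$ and $t$ large. Since $\beta_{2t}/\beta_t\to2$, there is $z_0$ such that
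\begin{equation}\label{glow}
g_n(z)\ge c/m(|z|)\qquad\text{if }z=0\text{ or }z_0\le|z|\le b/4 .
\end{equation}

For $\ell\le b$ put $\Phi(\ell)=\int_{|\lambda|\le\pi/\ell}\hat g_n$. We have $\hat g_n=n^{-1}\E|\hat\nu|^2\in[0,n]$ and
$$
\hat g_n=\frac{1-|\hat S|^2}{|1-\hat S|^2}-\mathrm{Re}\,\frac{2\hat S(1-\hat S^n)}{n(1-\hat S)^2}.
$$
With \eqref{char}, this gives $\Phi(\ell)=G_b(\ell)+O(1/m(b))$. The Fourier coefficients of $(1-\ell|\lambda|/\pi)_+$ are nonnegative, and at least $c/\ell$ on $[-\ell,\ell]$. So \eqref{glow} yields $\Phi(\ell)\ge c/m(\ell)$. Also $\Phi(\ell)\ge\Phi(b)\ge c/m(b)$. Hence $\Phi(\ell)$ and $G_b(\ell)$ are comparable, and (i) is proved.

Let $|z|\le b$, let $\ell$ be the least dyadic number with $\ell\ge|z|$, and put $s=n(\ell)$. Both $g_s(z)$ and $\int_{|\lambda|\le\pi/\ell}\hat g_s$ are $O(1/m(\ell))$, by \eqref{tail} and $\hat g_s\le s$. For $t>s$, \eqref{hatg} gives
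$$
\Big|\gamma_t(\pm z)-\frac1{2\pi}\int_{|\lambda|\le\pi/\ell}\hat\gamma_t\Big|\le C\int|\hat\gamma_t(\lambda)|\,|\ell\lambda|^{1/2}d\lambda\le\frac C{m(\beta_t)}\Big(\frac\ell{\beta_t}\Big)^{1/2}.
$$
Summing over $s<t\le n$, we get $g_n(z)=\Phi(\ell)/2\pi+O(1/m(\ell))$. This proves the upper bound in (ii). Together with \eqref{glow}, and applied to $4b$, it proves the lower bound. \qed

\subsection{Proof of Lemma~\ref{corr}}\label{A3}

We may assume that $H$ is large, so that $n\ge b^{3/4}$. For $H\le K\le n$, put $\ell_K=\max(1,b/K^2)$, and let $I_K(z)$ be the dyadic interval of length $\ell_K$ containing $z$. For $1\le k\le n$ define
\begin{align*}
B_k(t,I)&=\frac1{|I|}\sum_{k<k'\le n}\min\Big(1,\frac{k'-k}t\Big)\1\{T_{k'}-T_k\in I\},\\
A_k(t,I)&=\frac1{|I|}\sum_{1\le k'<k}\min\Big(1,\frac{k-k'}t\Big)\1\{T_k-T_{k'}\in I\}.
\end{align*}
We pass from $K=n$ to $K=H$ by coarsening the spatial resolution, and by replacing short time lags by their mean contribution.

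Fix $H\le K<n$, and put $t=n/K$ and $D=K^{1/100}/m(b)$. Call an event \emph{negligible} if its probability is at most $C_qK^{-q}$ for every $q$. Let $(a_k)$ be any weights with $|a_k|\le1$, each $a_k$ being a function of $\Delta_1,\dots,\Delta_k$.

\medskip\noindent
$\bullet$ \emph{Local densities.} Let $\ell=\ell_{2K}$. By Lemma~\ref{green} at scale $16b$,
$$
\sum_{h=0}^n\P(|T_h|\le2\ell)\le2\sum_{|z|\le2\ell}g_{2n}(z)\le C\ell DK^{-1/200}.
$$
By the Markov property, the number of visits in $n$ steps to a fixed interval of at most $2\ell+1$ points has $q$-th moment at most $C_q(\ell DK^{-1/200})^q$.

Let $\zeta_k$ be the number of $k'\in[k,n]$ with $|T_{k'}-T_k|\le\ell$. If some interval of length $\ell$ is visited $j$ times, then $(j/2)^{q+1}\le\sum_k\zeta_k^q$. Since $n/(D\ell)\le CK^2$, the event
$$
\mathcal G=\{\nu(I)\le D\ell\text{ for every interval }I\text{ of length }\ell\}
$$
has negligible complement. On $\mathcal G$, all the $A_k$ and $B_k$ attached to dyadic intervals of length at least $\ell_{2K}$ are bounded by $D$.

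\medskip\noindent
$\bullet$ \emph{Removing short lags.} Let $|I|=\ell_{2K}$. Outside a negligible event,
\begin{equation}\label{lag}
\Big|\sum_ka_k\Big(B_k(t/2,I)-B_k(t,I)-\frac{\gamma_t(I)}{|I|}\Big)\Big|\le CnDK^{-1/7}.
\end{equation}
Indeed, put
$$
W_k=\frac1{|I|}\sum_{h=1}^t\min\Big(\frac ht,1-\frac ht\Big)\1\{T_{k+h}-T_k\in I\}.
$$
Its mean is $\gamma_t(I)/|I|$, and $\E(W_k-D)_+\le CD/K$ by the moment bound above. On $\mathcal G$ we have $B_k(t/2,I)-B_k(t,I)=\min(W_k,D)$ for $k\le n-t$. The last $t$ indices contribute $O(tD)$.

Along each residue class modulo $t$, the variables $a_k(\min(W_k,D)-\E\min(W_k,D))$ are $K$ martingale differences bounded by $D$. Azuma's bound on exponential moments passes to the average over the classes by convexity. So the sum of all these variables exceeds $nDK^{-1/7}$ in modulus with probability at most $2\exp(-K^{5/7}/2)$.

\medskip\noindent
$\bullet$ \emph{Changing the resolution.} Let $I$ have length $\ell\in[b/4K^2,b/K^2]$. Outside a negligible event,
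\begin{equation}\label{shift}
\Big|\sum_ka_k\big(B_k(t,I)-B_k(t,I+\ell)\big)\Big|\le CnDK^{-1/7}.
\end{equation}
To see this, write the sum as $\sum_{j\le n}(\Psi_j(T_j)-\Psi_j(T_j-\ell))$, where
$$
\Psi_j(x)=\frac1\ell\sum_{1\le k<j}a_k\min\Big(1,\frac{j-k}t\Big)\1_I(x-T_k).
$$
On $\mathcal G$ we have $|\Psi_j|\le D$ and $|\Psi_j-\Psi_i|\le D|j-i|/t$.

Here $K^2\le b$, so $nK^{-3/2}\ge1$. Cut the indices into blocks $(i,i+s]$ of length $s=\lceil nK^{-3/2}\rceil$. On each block replace $\Psi_j$ by $\Psi_i\1\{\|\Psi_i\|_\infty\le D\}$, which is known at time $i$. On $\mathcal G$, this change and the removal of an incomplete block cost $O(nDK^{-1/2})$.

Each block sum is now bounded by $2sD$. Given the past, its mean is at most $D\|u-u(\cdot+\ell)\|_1$ in modulus, where $u=\sum_{h=1}^sS^{*h}$. By Parseval's identity and \eqref{char},
$$
\|u-u(\cdot+\ell)\|_2^2\le C\int_{-\pi}^\pi\min(1,\ell|\lambda|)^2\,U(1/|\lambda|)^2d\lambda\le CU(\ell)^2/\ell .
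$$
Let $L=bK^{-4/3}$. Using the Cauchy--Schwarz inequality on $[-2L,2L]$ and \eqref{exit} outside,
$$
\|u-u(\cdot+\ell)\|_1\le C(L/\ell)^{1/2}U(\ell)+Cs^2/U(L)\le CsK^{-1/7}.
$$
Azuma's inequality over the blocks, whose number is of order $K^{3/2}$, proves \eqref{shift}.

\medskip\noindent
$\bullet$ \emph{Chaining.} We apply \eqref{lag} and \eqref{shift} to all dyadic intervals in $[-2b,2b]$ of the indicated lengths. We use the weights $a_k=1$ and $a_k=\min(1,A_k(t/2,I_{2K}(z))/D)$, $|z|\le b$. By time reversal the same estimates hold with $A$ in place of $B$; there we use the weights $1$ and $\min(1,B_k(t,I_K(z))/D)$. This makes $O(K^4)$ estimates for each $K$. All of them, and the events $\mathcal G$, hold for all $H\le K<n$ outside an event of probability at most $C_qH^{-q}$.

Put
$$
B_k^K(z)=B_k(n/K,I_K(z))+g^+_{n/K}(z),
$$
and define $A_k^K(z)$ likewise. Then $B_k^n(z)$ is the number of $k'\in(k,n]$ with $T_{k'}-T_k=z$. With $I=I_{2K}(z)$,
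\begin{align*}
B_k^{2K}(z)-B_k^K(z)={}&\Big(B_k(t/2,I)-B_k(t,I)-\frac{\gamma_t(I)}{|I|}\Big)\\
&+\big(B_k(t,I)-B_k(t,I_K(z))\big)+\Big(\frac{\gamma_t(I)}{|I|}-\gamma_t(z)\Big).
\end{align*}
The first bracket is controlled by \eqref{lag}. The second is controlled by \eqref{shift}, because $B_k(t,I_K(z))$ is an average over at most four adjacent intervals, one of which is $I$. The third is $O(K^{-1/4}/m(b))$ by \eqref{holder}. So, for all our weights and all $|z|\le b$,
\begin{equation}\label{step}
\Big|\sum_ka_k\big(B_k^{2K}(z)-B_k^K(z)\big)\Big|\le CK^{-1/8}\,n/m(b),
\end{equation}
and the same holds for $A$.

Take $a_k=1$ and sum \eqref{step} over the levels from $K$ upwards. This gives
$$
N(z)-ng_{n/K}(z)=\sum_k\big(B_k(t,I_K(z))+B_k(t,I_K(-z))\big)+O\big(K^{-1/8}n/m(b)\big).
$$
Assertion (i) follows because $B_k\ge0$, and (ii) follows from \eqref{shift}. Taking $K=H$ also gives $N\le Cn\Gamma$ on $[-b,b]$.

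Next, let $|z|,|z'|\le b$. Changing first $B$ and then $A$ by means of \eqref{step},
$$
\Big|\sum_kA_k^{2K}(z)B_k^{2K}(z')-\sum_kA_k^K(z)B_k^K(z')\Big|\le\frac{CnK^{-1/8}}{m(b)}\big(D+g_n(z)+g_n(z')\big).
$$
We have $A_k^H(z)\le\Gamma(z)$ and $B_k^H(z')\le\Gamma(z')$. Summing over $K$ therefore gives $\sum_kA_k^n(z)B_k^n(z')\le Cn\Gamma(z)\Gamma(z')$.

The left side counts the triples $k_1<k_2<k_3$ with $T_{k_2}-T_{k_1}=z$ and $T_{k_3}-T_{k_2}=z'$. The same bound holds when equal indices are allowed, since $N\le Cn\Gamma$ and $\Gamma(0)\ge1$. Expand $\sum_x(\nu*\phi)(x)^3$, order the three indices, and put $y=x-T_{k_2}$. This yields (iii). \qed

\subsection{Proof of Lemma~\ref{path}}\label{A4}

Since $\sum_bH(b)^{-10r}<\infty$, it suffices to show that each assertion fails with probability $O(H^{-10r})$. For (iii) this is Lemma~\ref{corr}. Fix an integer $q\ge10r$, and note that $nV(b)\le2H^{-10}$.

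\medskip
(i) Let $\ell\le b/H$. Consider the successive times at which the walk has moved by more than $\ell$ since the previous such time. Their increments are independent. By \eqref{exit}, each exceeds $cU(\ell)$ with probability at least $1/2$. So $R_b$ is covered by $Cn/U(\ell)$ intervals of $2\ell+1$ points, except with probability $\exp(-cn/U(\ell))\le\exp(-c\sqrt{b/\ell})$. This proves (i) for all these $\ell$.

Next, $n\bar F(b/H)\le nH^2V(b)\le2H^{-8}$. So, except with probability $O(H^{-q})$, fewer than $q$ of the first $n$ steps exceed $b/H$ in modulus. The $(b/H)$-neighbourhood of $R_b$ then consists of at most $q$ intervals, of total length at most $Cn\,m(b/H)$. For $b/H\le\ell\le b$ we have $|m(\ell)-m(b)|\le b\bar F(b/H)\le H^{-8}m(b)$. Hence $|R_b+I|\le Cn\,m(b)+q\ell\le Cn\,m(\ell)$.

\medskip
(ii) Cut $\{1,\dots,n\}$ into $H^2$ blocks of length $t=n/H^2$. Call the block $(i,i+t]$ regular if $|T_{i+h}-T_i-hm(b)|\le b/(2H^2)$ for all $h\le t$. By \eqref{dev}, the expected number of irregular blocks is at most $8H^4nV(b)\le16H^{-6}$. By independence there are fewer than $q$ of them, except with probability $O(H^{-q})$.

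We have $b/H^2\le tm(b)\le2b/H^2$. So a regular block advances the walk by at least $b/(2H^2)$, and stays within $3b/H^2$ of its starting point. An interval of length $b/H^2$ is thus visited by boundedly many blocks from each of the at most $q$ runs of regular blocks, and by fewer than $q$ other blocks.

\medskip
(iv) Put $K=b/(M^2\ell)$, so that $K\ge HM^4$. There are at least $c\sqrt K$ independent $(\ell,M)$-blocks in $\{1,\dots,n\}$. By Hoeffding's inequality, the proportion of bad ones exceeds its mean by $M^{-1/2}$ with probability at most $\exp(-c\sqrt K/M)\le\exp(-cK^{1/4})$. It remains to sum over dyadic $M\le K^{1/4}$ and $K\ge H$. \qed

\end{document}
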